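# A Distribution-Free Exponential Bound for Cox Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a non-asymptotic exponential bound, with numerical constants, for the Cox–Breslow estimator of the conditional survival function. With $d$ covariates, the mean squared prediction error, weighted by the probability of follow-up, is of order $d\log n/n$ uniformly in time. The covariate distribution, the regression vector, the continuous baseline cumulative hazard and the conditionally independent censoring are all arbitrary. Without proportional hazards the bound becomes an oracle inequality. Lower bounds show that the logarithm cannot be removed.

**Keywords**

Cox model; Breslow estimator; exponential bound; distribution-free bound; model misspecification

## 1. Introduction

In the model of Cox (1972), a subject with covariates $z\in\mathbb R^d$ survives beyond time $t$ with probability $G(t|z)=\exp\{-e^{\beta_0'z}\Lambda_0(t)\}$. The usual estimator $\hat G$ replaces $\beta_0$ by a maximizer of the partial likelihood and $\Lambda_0$ by the estimator of Breslow (1972).

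The large-sample theory of $\hat G$ goes back to Tsiatis (1981) and Andersen and Gill (1982). It requires moment conditions on the covariates and a nonsingular information matrix, and it usually stops at a time $\tau$ that a positive fraction of the subjects reach. Under misspecification the regression estimator still has a limit (Lin and Wei, 1989).

Goldberg and Kosorok (2012) sought a tail bound for $\hat G$ whose constants do not depend on the distribution $P$ of the data, as needed for universal consistency in learning from censored observations. They gave a sub-Gaussian bound for $\sqrt n\sup_{t\le\tau,z}|\hat G(t|z)-G_P(t|z)|$, where $G_P$ is the limit of $\hat G$. It applies for large $n$. Its constants depend on upper bounds for the covariates and the regression vector, and on lower bounds for the variance of the covariates and the conditional probability of remaining at risk until $\tau$. They left non-asymptotic bounds as an open problem.

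We show that for prediction neither a large sample nor any of these four bounds is needed. Let $C$ be the censoring time and write $\|u\|_t^2=P[1_{\{C\ge t\}}u(Z)^2]$. By Theorem 3.2 below, in every Cox model, for all $n\ge2$ and $\varepsilon>0$,

$$\Pr\Big(\sup_{t\ge0}\sqrt n\,\big\|\hat G(t|\cdot)-G(t|\cdot)\big\|_t>\varepsilon\Big)\le e^{14}(2n)^{5d+4}\exp\{-\varepsilon^2/10\}.\tag{1}$$

The covariates need not have moments, the hazard ratios may be arbitrarily large, and the partial likelihood need not attain its supremum. The same holds for any class of risk scores of finite combinatorial dimension, including sparse linear scores and neural networks with unbounded weights. If the hazards are not proportional, the mean squared error increases by at most a constant multiple of the Kullback–Leibler divergence from $P$ to the Cox model.

The bound (1) differs from that of Goldberg and Kosorok in three ways: it averages over $z$, it contains a power of $n$, and under misspecification we retain $G$ rather than $G_P$ as the target. We prove that a distribution-free bound cannot avoid any of these changes. We also bound the error of entire individual survival curves. Up to logarithmic factors, the additional cost is linear in the range of the log hazard ratio, and this too is unavoidable.

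The prototype of a distribution-free bound is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), which Bitouzé et al. (1999) extended to the Kaplan–Meier estimator. For Cox regression, finite-sample results are available for the regression vector (Huang et al., 2013; Kong and Nan, 2014; Kuchibhotla, 2018), for the survival function (Hung and Yu, 2025), and for nonlinear risk scores (Wang et al., 2026). Each depends on some combination of bounds on the covariates or risk scores, on the information matrix, and on the at-risk probability. We know of no earlier bound for $\hat G$ that is uniform over the whole model. Closest in spirit are Chardon et al. (2026), who bound the likelihood ratio in logistic regression uniformly over designs and parameters.

Our use of square roots of likelihood ratios, penalties and changes of measure follows Barron and Cover (1991), Wong and Shen (1995) and Zhang (2006); Wang et al. (2026) use a related argument for the partial likelihood. The new step passes from the partial likelihood to survival probabilities without ever bounding a risk-set sum from below. After a change of measure, the Breslow estimator is the conditional mean of a random clock on which the lifetimes are exactly exponential. This clock is conditionally log-concave, so it falls on either side of its mean with probability at least $1/e$. The clock is built from exponential spacings as in Rényi (1953). Similar randomizations appear in the Bayesian bootstrap (Kim and Lee, 2003) and in fiducial inference (Cui and Hannig, 2019).

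Section 2 introduces the notation and the standard tools. Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

Let $(Z,T,C)$ have law $P$. The covariate $Z$ takes values in a measurable space $\mathcal Z$, the failure time $T$ in $(0,\infty]$, and the censoring time $C$ in $[0,\infty]$. We observe $n\ge2$ independent copies of $(Z,U,\delta)$, where $U=T\wedge C$ and $\delta=1_{\{T\le C,\,T<\infty\}}$. Let $G(t|z)=P(T>t|Z=z)$. The symbols $\Pr$ and $E$ refer to the sample, while $P[\,\cdot\,]$ integrates over a new pair $(Z,C)$ with the sample held fixed. Suprema are assumed to be measurable.

A risk score is a measurable function $f:\mathcal Z\to\mathbb R$. With $S(t,f)=\sum_j1_{\{U_j\ge t\}}e^{f(Z_j)}$, define

$$L(f)=\prod_{i:\delta_i=1}\frac{e^{f(Z_i)}}{S(U_i,f)},\qquad \hat\Lambda_f(t)=\sum_{i:\delta_i=1,\,U_i\le t}\frac1{S(U_i,f)},\qquad \hat G_f(t|z)=\exp\{-e^{f(z)}\hat\Lambda_f(t)\}.$$

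We use the exponential form because the product integral can be negative at extreme covariates. Given a class $\mathcal F$ of risk scores, a *Cox estimator* is any $\hat G=\hat G_{\hat f}$ with $\hat f\in\mathcal F$ and $L(\hat f)\ge e^{-1}\sup_{\mathcal F}L$. This includes exact maximizers when they exist.

Let $V=V(\mathcal F)$ be the Vapnik–Chervonenkis dimension of the sets

$$\{(z,z',r)\in\mathcal Z^2\times\mathbb R: f(z)-f(z')>r\},\qquad f\in\mathcal F.$$

By Sauer's lemma, these sets cut at most $(M+1)^V$ subsets out of any $M$ points. Linear scores on $\mathbb R^d$ have $V\le d$ (for both facts see Anthony and Bartlett, 1999). Counting supports gives $V=O(s\log(ed/s))$ for linear scores with at most $s$ nonzero coefficients. ReLU networks with $W$ weights and depth $J$ have $V=O(WJ\log W)$ (Bartlett et al., 2019), since $f(z)-f(z')$ is computed by a network of about twice the size.

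For $p,q\in[0,1]$, let $h(p,q)$ be the Hellinger distance between the corresponding Bernoulli laws. Thus

$$h^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)},\qquad \tfrac12\max\{(p-q)^2,(\sqrt p-\sqrt q)^2\}\le h^2(p,q)\le|p-q|.\tag{2}$$

Put $h_+(p,q)=h(p,q)1_{\{p>q\}}$. This is the $h$-distance from $p$ to $[0,q]$, and also from $q$ to $[p,1]$. Hence

$$h_+(p,q)\le h_+(p',q')+|p-p'|^{1/2}+|q-q'|^{1/2}.\tag{3}$$

For an integer $m\ge1$, we measure the error of a $[0,1]$-valued function $\tilde G$ by

$$\Delta_m(\tilde G,G)=\sup_{u_1,\dots,u_m\in[0,\infty)}P\Big[\max_{l\le m}1_{\{C\ge u_l\}}\,h^2\big(\tilde G(u_l|Z),G(u_l|Z)\big)\Big].$$

Each subject is judged at the worst of $m$ times, and the times are chosen after the fit. By (2), $\sup_t\|\tilde G(t|\cdot)-G(t|\cdot)\|_t^2\le2\Delta_1(\tilde G,G)$.

We use two classical inequalities. Grünbaum's inequality states that a real random variable $X$ with a log-concave density satisfies $\Pr(X\ge EX)\ge1/e$ and $\Pr(X\le EX)\ge1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007, Lemma 5.4). Harris's inequality concerns events that are all increasing, or all decreasing, in finitely many independent real random variables. It states that the probability of their intersection is at least the product of their probabilities (Harris, 1960).

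## 3. Main Results

Our only assumptions are those that define the model.

**(A1)** $T$ and $C$ are conditionally independent given $Z$.

**(A2)** $G(t|z)=\exp\{-e^{f_0(z)}\Lambda_0(t)\}$ for a risk score $f_0$ and a continuous nondecreasing function $\Lambda_0:[0,\infty)\to[0,\infty]$ with $\Lambda_0(0)=0$.

Write $r(f)=L(f)/L(f_0)$. We begin with a single score $g$. The following lemma says that $g$ is unlikely to have both a large partial likelihood and a Breslow estimator that predicts badly.

**Lemma 3.1**

*Assume (A1)–(A2) and condition on $(Z_i,C_i)=(z_i,c_i)$, $i\le n$. Fix a risk score $g$, times $s_1,\dots,s_m\in[0,\infty)$ and levels $a_1,\dots,a_m\in[0,\infty]$. Let $p_{il}=G(s_l|z_i)$, $q_{il}=\exp\{-e^{g(z_i)}a_l\}$, and*

$$\ell_i^+=\max_l1_{\{c_i\ge s_l\}}h_+^2(p_{il},q_{il}),\qquad \Omega^+=\{\hat\Lambda_g(s_l)\ge a_l\text{ for all }l\},$$

$$\ell_i^-=\max_l1_{\{c_i\ge s_l\}}h_+^2(q_{il},p_{il}),\qquad \Omega^-=\{\hat\Lambda_g(s_l)\le a_l\text{ for all }l\}.$$

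*Then $E\,r(g)=1$ and, for either sign,*

$$E\big[r(g)^{1/2}1_{\Omega^\pm}\big]\le e^{m/2}\prod_{i=1}^n(1-\ell_i^\pm).$$

The main result makes this uniform over scores and times. Set

$$\kappa=\kappa(V,m)=13+(5V+4m)\log(2n).$$

**Theorem 3.2**

*Assume (A1)–(A2). For every class $\mathcal F$ with $V<\infty$, and all $n\ge2$ and $m\ge1$,*

$$E\sup_{f\in\mathcal F}\ r(f)^{1/2}\exp\Big\{\frac n5\Delta_m(\hat G_f,G)\Big\}\le e^\kappa.\tag{4}$$

*Consequently, for every $x>0$, with probability at least $1-e^{-x}$,*

$$n\Delta_m(\hat G_f,G)\le\frac52\log\frac{L(f_0)}{L(f)}+5(\kappa+x)\qquad\text{for all }f\in\mathcal F.\tag{5}$$

*If $f_0\in\mathcal F$, every Cox estimator satisfies $E\exp\{n\Delta_m(\hat G,G)/5\}\le e^{\kappa+1/2}$. In particular, (1) holds.*

Because (5) is simultaneous in $f$, it also covers penalized and early-stopped fits, through their loss of partial likelihood. We have not optimized the numerical constants.

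We now drop (A2). Let $\mathcal Q(\mathcal F)$ be the set of laws that satisfy (A1)–(A2) with a score in $\mathcal F$ and give $(Z,C)$ the same distribution as $P$ does. Let $\mathrm{KL}(P,Q)$ and $\chi^2(P,Q)$ be the Kullback–Leibler and chi-square divergences of the law of $(Z,C,U,\delta)$ under $P$ with respect to its law under $Q$.

**Theorem 3.3**

*Assume (A1) only.*

*(i) Every Cox estimator satisfies*

$$E\Delta_m(\hat G,G)\le11\inf_{Q\in\mathcal Q(\mathcal F)}\mathrm{KL}(P,Q)+\frac{10\kappa+5}n.$$

*Moreover, for each $Q\in\mathcal Q(\mathcal F)$ and $x>0$,*

$$\Pr\Big(\Delta_m(\hat G,G)>11\chi^2(P,Q)+\frac{10\kappa+5+20x}n\Big)\le e^{-x}.$$

*(ii) Given classes $\mathcal F_1,\mathcal F_2,\dots$, put $\kappa_k=k+\kappa(V(\mathcal F_k),m)$. If $(\hat k,\hat f)$ maximizes $\log L(f)-2\kappa_k$ over $k\ge1$ and $f\in\mathcal F_k$ to within $1$, then*

$$E\Delta_m(\hat G_{\hat f},G)\le\inf_k\ \inf_{Q\in\mathcal Q(\mathcal F_k)}\Big\{11\,\mathrm{KL}(P,Q)+\frac{10\kappa_k+5}n\Big\}.$$

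No distribution-free bound that tends to zero holds for $\hat G-G_P$. To see this, let $Q$ have $Z$ uniform on $\{0,1\}$, hazard $e^Z$ and $C=1$. Obtain $P$ by mixing in a fraction $n^{-2}$ of subjects with $(Z,T,C)=(M,2,1)$. For fixed $n$ and $\beta>0$, the $e^{\beta Z}$-weighted mean of $Z$ in the population risk set tends to infinity with $M$, uniformly in $t\le1$. The population score is decreasing in $\beta$, so its zero is at most $1/n$ once $M$ is large. Then $G_P(1|0)-G_P(1|1)\le1/n$. But with probability tending to one the whole sample comes from $Q$, and so $\hat G(1|0)-\hat G(1|1)\to e^{-1}-e^{-e}>0$ in probability.

Next we move the supremum over time inside the integral. For $\tau<\infty$ let

$$\Delta^*_\tau(\tilde G,G)=P\Big[1_{\{C\ge\tau\}}\sup_{t\le\tau}|\tilde G(t|Z)-G(t|Z)|^2\Big].$$

**Corollary 3.4**

*Assume (A1)–(A2) with $f_0\in\mathcal F$. For a measurable set $\mathcal Z_0\subset\mathcal Z$, put*

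$$R=\sup_{z,z'\in\mathcal Z_0}\{f_0(z)-f_0(z')\},\qquad H=\sup_{z\in\mathcal Z_0}e^{f_0(z)}\Lambda_0(\tau),\qquad\Gamma=\min\{H,e^R\log n\}.$$

*There is a numerical constant $D_0$ such that every Cox estimator satisfies, with probability at least $1-e^{-x}$,*

$$\Delta^*_\tau(\hat G,G)\le D_0\,\frac{\{V+\log(2+\Gamma)\}\log n+x}n+P(Z\notin\mathcal Z_0).$$

Thus the dependence on the range $R$ of the log hazard ratio is at most linear. Alternatively, keep just one assumption of Goldberg and Kosorok (2012), namely $P(U\ge\tau|Z)\ge\gamma>0$. Then $H\le\log(1/\gamma)$ for a set $\mathcal Z_0$ of full measure, and with probability at least $1-e^{-x}$,

$$P\Big[\sup_{t\le\tau}|\hat G(t|Z)-G(t|Z)|^2\Big]\le D_0\,\frac{\{V+\log(2+\log(1/\gamma))\}\log n+x}{\gamma n}.$$

With the roles of $T$ and $C$ exchanged, the left side is the quantity that controls the error of inverse censoring weights truncated at $1/\gamma$.

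Our last result gives lower bounds. Let $\mathcal P_d$ be the set of laws with $\mathcal Z=\mathbb R^d$ that satisfy (A1)–(A2) with linear $f_0$.

**Theorem 3.5**

*There is a numerical constant $c>0$ such that the following hold for all integers $n\ge2$ and $1\le d,m,R\le n$.*

*(i) Every estimator $\tilde G$ satisfies $\sup_{P\in\mathcal P_d}E\Delta_m(\tilde G,G)\ge c\{d+m\log(en/m)\}/n$.*

*(ii) For every estimator $\tilde G$ there are $\tau$ and $P\in\mathcal P_1$, with $f_0(Z)$ confined to an interval of length $R$, such that $E\Delta^*_\tau(\tilde G,G)\ge cR/n$.*

*(iii) For some $P\in\mathcal P_d$ and some Cox estimator over the linear scores, $E\Delta_1(\hat G,G)\ge c\,d\log(en/d)/n$.*

*Parts (i) and (iii) remain true with $(p-q)^2$ in place of $h^2(p,q)$.*

For fixed $d$, the minimax risk over the whole Cox model is therefore of exact order $\log n/n$, and Cox estimators attain it. For $d+m\le\sqrt n$, the worst risk over laws and Cox estimators is of exact order $(d+m)\log n/n$. We do not decide whether some other estimator achieves the smaller rate in (i) when $d$ grows. Part (ii) with $R=n$ shows that no distribution-free bound tending to zero is possible for the supremum over both $t$ and $z$.

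## 4. Proofs

### Proof of Lemma 3.1

Let $t_1<\dots<t_K$ be the observed failure times, which are almost surely distinct, and let $i_k$ be the subject who fails at $t_k$. The risk set at $t_k$ is $\mathcal R_k=\{i:c_i\ge t_k\}\setminus\{i_1,\dots,i_{k-1}\}$. Put $v_i=e^{f_0(z_i)}$, $w_i=e^{g(z_i)}$ and $t_0=0$.

Given the first $k-1$ failures, the probability that $t_k\in dt$ and $i_k=i$, for $t>t_{k-1}$ and $i\notin\{i_1,\dots,i_{k-1}\}$, is

$$v_i1_{\{c_i\ge t\}}\exp\Big\{-\sum_{j\notin\{i_1,\dots,i_{k-1}\}}v_j\big[\Lambda_0(t\wedge c_j)-\Lambda_0(t_{k-1}\wedge c_j)\big]\Big\}\,d\Lambda_0(t).$$

Hence, as in Cox (1975), the data can be generated in at most $n$ steps. At step $k$, a kernel $\nu_k$ depending on the earlier failures either stops the process or produces $t_k$. Then $i_k$ is drawn from $\mathcal R_k$ with probabilities proportional to $v_i$. Let $\Pr_g$ be the law obtained by keeping the kernels $\nu_k$ and drawing $i_k$ with probabilities proportional to $w_i$. Its density with respect to $\Pr$ is $r(g)$, so $E\,r(g)=1$.

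We realize $\Pr_g$ as follows. Take independent exponential variables $\zeta_i$ with rates $w_i$. At step $k$, run $\nu_k$ with fresh randomness, and let $i_k$ minimize $\zeta_i$ over $\mathcal R_k$. Put

$$A_0=0,\qquad A_k=\zeta_{i_k},\qquad \xi_k=S(t_k,g)(A_k-A_{k-1}).$$

We claim that, given $(t_j,i_j,\xi_j)_{j<k}$ and $t_k$, the variables $\zeta_i-A_{k-1}$, $i\in\mathcal R_k$, are independent exponentials with rates $w_i$. This is clear for $k=1$. If it holds at step $k$, then $i_k$ has the required conditional law, and $\xi_k$ is standard exponential, independent of $i_k$ and of the conditioning variables. Lack of memory and the inclusion $\mathcal R_{k+1}\subset\mathcal R_k\setminus\{i_k\}$ give the claim at step $k+1$.

The conditional laws of the pairs $(t_k,i_k)$, and of the decision to stop, do not involve the $\xi_j$. Therefore, given all the data, $\xi_1,\dots,\xi_K$ are independent standard exponentials.

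Define the clock

$$A(t)=\sum_{k:t_k\le t}\frac{\xi_k}{S(t_k,g)}.$$

Given the data, $A(t)$ has mean $\hat\Lambda_g(t)$ and is nondecreasing in each $\xi_k$. It is either zero or has a log-concave density, being a sum of independent exponentials. The inequalities of Grünbaum and Harris give

$$\Pr\nolimits_g\big(A(s_l)\ge\hat\Lambda_g(s_l)\text{ for all }l\ \big|\ \text{data}\big)\ge e^{-m},\tag{6}$$

and likewise for the event $\{A(s_l)\le\hat\Lambda_g(s_l)\text{ for all }l\}$. Also, a subject with $c_i\ge t$ belongs to every risk set up to time $t$ until it fails. So it has not failed by time $t$ if and only if $\zeta_i>A(t)$.

Consider $\Omega^+$, and let $I=\{i:\ell_i^+>0\}$. For $i\in I$, choose $l(i)$ attaining the maximum in $\ell_i^+$, and write $p_i=p_{il(i)}$ and $q_i=q_{il(i)}$. Then $c_i\ge s_{l(i)}$ and $p_i>q_i$. Let $X_i$ indicate that subject $i$ has not failed by time $s_{l(i)}$. For numbers $\theta_i\ge1$, set $\Phi=\prod_{i\in I}\theta_i^{X_i}$.

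If $A(s_l)\ge a_l$ for all $l$, then $X_i\le1_{\{\zeta_i>a_{l(i)}\}}$, and the latter indicators are independent with means $q_i$. By (6),

$$E\big[r(g)\Phi1_{\Omega^+}\big]=E_g\big[\Phi1_{\Omega^+}\big]\le e^mE_g\big[\Phi1_{\{A(s_l)\ge a_l\text{ for all }l\}}\big]\le e^m\prod_{i\in I}(1-q_i+q_i\theta_i).$$

Under $\Pr$ the $X_i$ are independent with means $p_i$, so $E\Phi^{-1}=\prod_{i\in I}(1-p_i+p_i/\theta_i)$. The Cauchy–Schwarz inequality yields

$$E\big[r(g)^{1/2}1_{\Omega^+}\big]\le e^{m/2}\prod_{i\in I}\big\{(1-q_i+q_i\theta_i)(1-p_i+p_i/\theta_i)\big\}^{1/2}.$$

Take $\theta_i^2=p_i(1-q_i)/\{q_i(1-p_i)\}>1$, letting $\theta_i\to\infty$ if the denominator vanishes. The $i$th factor becomes $\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}=1-\ell_i^+$.

For $\Omega^-$, use the second form of (6), and replace $X_i,p_i,q_i$ by $1-X_i,1-p_i,1-q_i$. ∎

### Proof of Theorem 3.2

It suffices to prove (4). The other claims follow from it by Markov's inequality, (2), and the fact that $r(\hat f)\ge e^{-1}$ when $f_0\in\mathcal F$. The loss at time zero vanishes, so by monotone convergence we may restrict the times in $\Delta_m$ to $(0,\tau]$ for a fixed finite $\tau$.

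*Symmetrization.* Draw $2n$ independent copies $(z_j,c_j)$ of $(Z,C)$, and denote the collection by $\mathbf W$. From each pair $\{i,n+i\}$, $i\le n$, select one index by a fair coin, and generate failure times for the selected subjects. They form the sample. The other $n$ pairs $(z_j,c_j)$ are independent copies of $(Z,C)$, independent of the sample. Let

$$D(f)=\sup_{u_1,\dots,u_m\in(0,\tau]}\ \sum_{j=1}^{2n}\max_l1_{\{c_j\ge u_l\}}h^2\big(\hat G_f(u_l|z_j),G(u_l|z_j)\big)\le2n.$$

Keeping only the unselected terms shows that $n\Delta_m(\hat G_f,G)\le E[D(f)|\text{sample}]$. By Jensen's inequality it is enough to prove

$$E\Big[\sup_{f\in\mathcal F}r(f)^{1/2}e^{D(f)/5}\ \Big|\ \mathbf W\Big]\le e^\kappa.\tag{7}$$

From now on $\mathbf W$ is fixed.

*Discretizing the scores.* Call $f$ and $g$ equivalent if

$$1_{\{f(z_i)-f(z_j)>b/n\}}=1_{\{g(z_i)-g(z_j)>b/n\}}$$

for all $i,j\le2n$ and all integers $b$ with $|b|\le n^3$. By Sauer's lemma, $\mathcal F$ has a set $\mathcal G$ of representatives, depending only on $\mathbf W$, with

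$$|\mathcal G|\le\{4n^2(2n^3+1)+1\}^V\le(2n)^{5V}.$$

Let $f$ and $g$ be equivalent. For each $i,j$, the differences $f(z_i)-f(z_j)$ and $g(z_i)-g(z_j)$ are both larger than $n^2$, both at most $-n^2$, or within $1/n$ of each other. For $j\le2n$ and $k\le K$ put

$$x_{jk}(f)=\frac{e^{f(z_j)}}{S(t_k,f)}=\Big(\sum_{i\in\mathcal R_k}e^{f(z_i)-f(z_j)}\Big)^{-1}.$$

If some exponent in this sum exceeds $n^2$, then $x_{jk}(f)<e^{-n^2}$. Otherwise

$$\frac1{x_{jk}(g)}\le\frac{e^{1/n}}{x_{jk}(f)}+ne^{-n^2}.$$

Since $n^2e^{-n^2}\le1/(n+1)$, we obtain

$$x_{jk}(g)\le n\quad\Longrightarrow\quad x_{jk}(f)\le\max\{e^{-n^2},e^{2/n}x_{jk}(g)\}.\tag{8}$$

The partial likelihood is the product of the numbers $x_{i_kk}$, each of which is at most one. Hence

$$L(f)\le\max\{e^{-n^2},e^2L(g)\}.\tag{9}$$

Next let $y=e^{g(z_j)}\hat\Lambda_g(t)=\sum_{k:t_k\le t}x_{jk}(g)$. If $y>n$, then $\hat G_g(t|z_j)\le1/n$. If $y\le n$, then (8) gives $e^{f(z_j)}\hat\Lambda_f(t)\le e^{2/n}y+ne^{-n^2}$. The function $s\mapsto\exp(-e^s)$ is $e^{-1}$-Lipschitz, so in this case

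$$\hat G_g(t|z_j)-\hat G_f(t|z_j)\le\frac2{en}+ne^{-n^2}\le\frac1n.$$

Exchanging $f$ and $g$, we conclude that

$$|\hat G_f(t|z_j)-\hat G_g(t|z_j)|\le1/n\qquad\text{for all }t\text{ and all }j\le2n.\tag{10}$$

*Discretizing times and levels.* Cut $(0,\tau]$ at the points $c_j$, and at the first time that each $G(\cdot|z_j)$ reaches each of the values $1/n,\dots,(n-1)/n$. This produces at most $2n^2+1$ intervals $(s',s'']$. On each interval every indicator $1_{\{c_j\ge t\}}$ is constant, and on its closure every $G(\cdot|z_j)$ varies by at most $1/n$.

Similarly, for $g\in\mathcal G$, cut $[0,\infty]$ into at most $2n(n-1)+1$ intervals $[a',a'']$ on which every function $a\mapsto\exp\{-e^{g(z_j)}a\}$ varies by at most $1/n$. For each $g$ we obtain at most $4n^4$ boxes $(s',s'']\times[a',a'']$. They depend only on $\mathbf W$ and $g$.

Fix $g$ and an $m$-tuple of boxes. Define $\Omega^+$ and $\ell_j^+$, for all $j\le2n$, as in Lemma 3.1 with $(s_l,a_l)=(s_l'',a_l')$. Define $\Omega^-$ and $\ell_j^-$ with $(s_l,a_l)=(s_l',a_l'')$. Let $\Sigma^\pm=\sum_{j\le2n}\ell_j^\pm$; these sums do not depend on the coins or the failure times. Applying the lemma given the coins, and then averaging over the coins, gives

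$$E\big[r(g)^{1/2}1_{\Omega^\pm}\,\big|\,\mathbf W\big]\le e^{m/2}\prod_{i=1}^n\Big(1-\frac{\ell_i^\pm+\ell_{n+i}^\pm}2\Big)\le e^{m/2}e^{-\Sigma^\pm/2}.\tag{11}$$

Now take $f\in\mathcal F$ with representative $g$, and times $u_1,\dots,u_m$. For each $l$, choose a box containing $(u_l,\hat\Lambda_g(u_l))$. Since $\hat\Lambda_g$ is nondecreasing, both $\Omega^+$ and $\Omega^-$ occur for this tuple. By (3) and (10),

$$\max_l1_{\{c_j\ge u_l\}}h\big(\hat G_f(u_l|z_j),G(u_l|z_j)\big)\le(\ell_j^++\ell_j^-)^{1/2}+\frac{1+\sqrt2}{\sqrt n}.$$

Using $(a+b)^2\le\frac54a^2+5b^2$, the sum of the squares over $j\le2n$ is at most $\frac54(\Sigma^++\Sigma^-)+60$. By the inequality between arithmetic and geometric means,

$$e^{D(f)/5}\le\frac{e^{12}}2\sum\Big(1_{\Omega^+}e^{\Sigma^+/2}+1_{\Omega^-}e^{\Sigma^-/2}\Big),\tag{12}$$

where the sum runs over all $m$-tuples of boxes for $g$.

*Conclusion.* If $L(f)>e^{-n^2}$, then $r(f)^{1/2}\le e\,r(g)^{1/2}$ by (9). By (11) and (12), these scores contribute at most

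$$e^{13}(2n)^{5V}(4\sqrt e\,n^4)^m\le e^\kappa/2$$

to the left side of (7).

For the remaining scores, apply the identity $E\,r(g)=1$ with $g=0$. Since $L(0)\ge n^{-n}$, it gives $E[1/L(f_0)|\mathbf W]\le n^n$. Thus the scores with $L(f)\le e^{-n^2}$ contribute at most

$$\exp\Big\{-\frac{n^2}2+\frac n2\log n+\frac{2n}5\Big\}\le1.$$

Adding the two contributions proves (7). ∎

### Proof of Theorem 3.3

Let $Q\in\mathcal Q(\mathcal F)$ have survival function $G^Q$. The loss $\Delta_m$ is the same functional under $P$ and $Q$, because they share the law of $(Z,C)$. Put $Y=n\Delta_m(\hat G,G^Q)/5$, a function of the observed data. By Theorem 3.2, $E_Qe^Y\le e^{\kappa+1/2}$. The entropy inequality gives

$$E_PY\le n\,\mathrm{KL}(P,Q)+\log E_Qe^Y\le n\,\mathrm{KL}(P,Q)+\kappa+\tfrac12.\tag{13}$$

By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_P(Y>y)^2\le\{1+\chi^2(P,Q)\}^n\Pr\nolimits_Q(Y>y)\le\exp\{n\chi^2(P,Q)+\kappa+\tfrac12-y\}.\tag{14}$$

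Given $(Z,C)$, the indicator $1_{\{T>t\}}$ is a function of $(U,\delta)$ for every $t\le C$. So $1_{\{C\ge t\}}h^2(G^Q(t|Z),G(t|Z))$ is bounded, for all $t$, by the squared Hellinger distance between the two conditional laws of $(U,\delta)$. That squared distance is at most half their Kullback–Leibler divergence. Integrating gives $\Delta_m(G^Q,G)\le\mathrm{KL}(P,Q)/2$, and hence

$$\Delta_m(\hat G,G)\le2\Delta_m(\hat G,G^Q)+2\Delta_m(G^Q,G)\le10Y/n+\mathrm{KL}(P,Q).$$

Part (i) now follows from (13), (14) and $\mathrm{KL}\le\chi^2$.

For (ii), let $Q\in\mathcal Q(\mathcal F_k)$ have score $f_0$. Summing (4) over the classes gives

$$E_Q\sup_j\sup_{f\in\mathcal F_j}r(f)^{1/2}e^{-\kappa_j}\exp\{n\Delta_m(\hat G_f,G^Q)/5\}\le\sum_{j\ge1}e^{-j}\le1.$$

By the choice of $(\hat k,\hat f)$, we have $r(\hat f)^{1/2}e^{-\kappa_{\hat k}}\ge e^{-\kappa_k-1/2}$. Thus $E_Qe^Y\le e^{\kappa_k+1/2}$, and the argument above applies with $\kappa_k$ in place of $\kappa$. ∎

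### Proof of Corollary 3.4

We may assume $\Gamma<\infty$. Let $b=\lceil\log_2\max(\Gamma,1)\rceil$ and $m=2b+3$. In view of Theorem 3.2, it suffices to prove the deterministic inequality

$$\Delta^*_\tau(\hat G_f,G)\le90\,\Delta_m(\hat G_f,G)+2/n^2+P(Z\notin\mathcal Z_0).\tag{15}$$

By right continuity and monotone convergence, we may replace $[0,\tau]$ on the left by a finite subset $\mathcal T$. Put $H(t)=\sup_{z\in\mathcal Z_0}e^{f_0(z)}\Lambda_0(t)$, and split $\mathcal T$ into the blocks

$$\{H(t)\le1\},\qquad\{2^{k-1}<H(t)\le2^k\}\quad(1\le k\le b),\qquad\{H(t)>2^b\}.$$

We select at most $m$ times in all, none of them depending on $z$. For $z\in\mathcal Z_0$ write

$$x_t=e^{f_0(z)}\Lambda_0(t),\qquad y_t=e^{f(z)}\hat\Lambda_f(t),\qquad\epsilon_t=|e^{-x_t}-e^{-y_t}|,\qquad h_t=h(e^{-x_t},e^{-y_t}).$$

By (2), both $\epsilon_t$ and $|e^{-x_t/2}-e^{-y_t/2}|$ are at most $\sqrt2\,h_t$.

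In the first block, select two of the vectors $(\Lambda_0(t),\hat\Lambda_f(t))$ with the largest absolute determinant, or a longest vector if they are all collinear. By Cramer's rule, every vector of the block is a combination of the selected ones with coefficients in $[-1,1]$. Since $x_t-y_t$ is linear in this vector, some selected time $s$ has $|x_t-y_t|\le2v$, where $v=|x_s-y_s|$. As $x_s\le1$,

$$\epsilon_t\le1-e^{-2v}\le4(1-e^{-v/2})\le4\sqrt e\,|e^{-x_s/2}-e^{-y_s/2}|.$$

Hence $\epsilon_t^2\le32e\,h_s^2\le90h_s^2$.

In each middle block, select a maximizer and a minimizer of $\hat\Lambda_f/\Lambda_0$. Put $\rho_t=y_t/x_t$. For each $t$ in the block there is a selected $s$ such that $\rho_t$ lies between $1$ and $\rho_s$. Moreover, $x_t/4\le x_s/2\le x_t$. Let $\psi_\rho(x)=|e^{-x}-e^{-\rho x}|$. The ratio $\psi_\rho(x)/x=|\int_1^\rho e^{-ux}du|$ is nonincreasing in $x$, so

$$\epsilon_t=\psi_{\rho_t}(x_t)\le4\psi_{\rho_t}(x_s/2)\le4\psi_{\rho_s}(x_s/2)\le4\sqrt2\,h_s.$$

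If the last block is nonempty, then $\Gamma=e^R\log n$, and $x_t\ge\log n$ throughout the block. Select its first point $s$. By monotonicity, $\epsilon_t\le\max(e^{-x_s},e^{-y_s})\le\epsilon_s+1/n$. Hence $\epsilon_t^2\le4h_s^2+2/n^2$.

Thus $\max_{t\in\mathcal T}\epsilon_t^2\le90\max_sh_s^2+2/n^2$, where $s$ runs over the selected times. These are all at most $\tau$, so multiplying by $1_{\{C\ge\tau\}}$ and integrating proves (15). ∎

### Proof of Theorem 3.5

We prove the bounds for the squared difference. They then hold for $h^2$ by (2).

We first record an occupancy fact. For $1\le k\le n$, let $\lambda=\log(en/k)$ and $N_k=\lceil8n/\lambda\rceil\le9n/\lambda$. Suppose that $N_k$ disjoint cells each have probability at most $1/N_k$. Then, with probability at least $1/8$, a sample of size $n$ leaves at least $k$ of them empty. Indeed, the number $M$ of empty cells satisfies

$$EM\ge N_ke^{-2n/N_k}\ge\frac{8k\,e^{3\lambda/4-1}}\lambda\ge2k.$$

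The indicators of emptiness are pairwise negatively correlated, so $EM^2\le EM+(EM)^2\le2(EM)^2$. The Paley–Zygmund inequality gives the claim.

*A family of baseline hazards.* Let $Z$ be uniform on $\{1,\dots,N\}$ and $f_0(z)=-z$. Independently, let $C=\infty$ with probability $\pi$ and $C=0$ otherwise. For $\sigma\in\{0,1\}^N$, let $\Lambda_\sigma$ be piecewise linear through the values

$$\Lambda_\sigma(0)=0,\qquad\Lambda_\sigma(2j)=e^{j-1}\quad(1\le j\le N+1),\qquad\Lambda_\sigma(2j+1)=e^{j-1+\sigma_j}\quad(1\le j\le N),$$

with slope one after $2N+2$. Draw $\sigma$ uniformly, and generate $T_i=\inf\{t:\Lambda_\sigma(t)\ge e^{Z_i}\eta_i\}$ from independent standard exponentials $\eta_i$.

The time $T_i$ lies in the window $(2j,2j+2]$ exactly when $e^{j-1}<e^{Z_i}\eta_i\le e^j$. This event does not involve $\sigma$, and on it $T_i$ depends on $\sigma$ only through $\sigma_j$. By telescoping, a subject has an observed failure in window $j$ with probability

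$$\frac\pi N\sum_{z=1}^N\big\{\exp(-e^{j-1-z})-\exp(-e^{j-z})\big\}\le\frac\pi N.$$

If window $j$ contains no observed failure, then $\sigma_j$ is still a fair coin given the data. The value $G(2j+1|j)$ is $e^{-1}$ or $e^{-1/e}$ according to $\sigma_j$, and these differ by more than $0.3$. So every estimator has posterior mean squared error at least $1/50$ at the point $(2j+1,j)$.

*Part (i).* Take $\pi=1$ and $N=N_m$. With probability at least $1/8$ there are $m$ empty windows. Using their midpoints as the $m$ times shows that the Bayes risk is at least

$$\frac m{400N_m}\ge\frac{m\log(en/m)}{3600\,n}.$$

This family embeds in $\mathcal P_d$ by adding zero coordinates.

For the term $d/n$, let $Z$ equal each standard basis vector $e_j$ of $\mathbb R^d$ with probability $1/n$, and zero otherwise. Take $C=\infty$ and $\Lambda_0(t)=t$, and draw $\beta_0$ uniformly from $\{0,-1\}^d$. Again $G(1|e_j)$ is $e^{-1}$ or $e^{-1/e}$. Each $e_j$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. Hence the Bayes risk at time $1$ is at least $d/(200n)$.

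*Part (ii).* In the family above, take $N=R$, $\pi=R/n$ and $\tau=2R+2$. Each window is empty with probability at least $1/4$, and $P(Z=j,C\ge\tau)=1/n$. The Bayes risk is therefore at least $R/(200n)$.

*Part (iii).* If $d\le2$, or if $n$ is below a numerical constant, the claim follows from (i). Otherwise put $k=\lfloor(d-1)/2\rfloor\ge d/4$ and $N=N_k$. Let $X=0$ with probability $1/2$, and let $X$ be uniform on $\{1,\dots,N\}$ otherwise. Take

$$Z=(X,X^2,\dots,X^d),\qquad C=1,\qquad\Lambda_0(t)=t,\qquad f_0(Z)=-X\log(100n).$$

With probability at least $1/8$, some set $J\subset\{1,\dots,N\}$ of $k$ values is absent from the sample. With probability at least $0.99$, no subject with $X\ge1$ has an observed failure. Since $(1-e^{-1})/2>1/4$, for large $n$ there are at least $n/4$ observed failures with probability at least $0.99$. All three events hold together with probability at least $1/10$.

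On their intersection, consider the scores

$$f_a(Z)=-aX\prod_{j\in J}(X-j)^2,\qquad a>0,$$

which are linear in $Z$. As $a\to\infty$, $L(f_a)$ tends to the partial likelihood computed from the subjects with $X=0$ alone. That limit bounds $L(f)$ from above for every $f$. So we may take $\hat f=f_a$ for a large $a$, and define $\hat f$ as any admissible score off this event.

Since $f_a\le0$ on the sample, $\hat\Lambda_{\hat f}(1)\ge1/4$. For $X\in J$ we have $\hat f=0$, so $\hat G(1|Z)\le e^{-1/4}$, whereas $G(1|Z)\ge0.99$. The error thus exceeds $0.2$ on a set of covariates of probability $k/(2N)$. This probability is at least $d\log(en/d)/(72n)$, which proves (iii). ∎
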